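# A Limit on Surplus-Based Allocation of Coupled Resources Over Dynamic Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Han, Cai, Lin, Yan and Fu gave a surplus algorithm with local gains that allocates independent resources over every jointly strongly connected digraph, and proposed extending it to coupled resources. This paper determines how far such an extension can go for quadratic costs. We consider all continuous, time-invariant, anonymous local algorithms that conserve allocation plus surplus. We require convergence from every initial state, with vanishing surplus and a network-independent ultimate bound on the state. Such an algorithm exists for a family of quadratic costs if and only if one change of basis makes the resources independent for the whole family. For two resources, the impossibility persists under box constraints and occurs with three arbitrarily weakly coupled costs. The requirement on initial states is sharp. With one more conserved scalar, whose total starts at zero, a local algorithm with vanishing surplus handles all smooth, strongly convex coupled costs without box constraints.**

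***Index Terms*—Distributed optimization, coupled resources, surplus, dynamic digraphs, impossibility results.**

## I. Introduction

In resource allocation, $n$ agents minimize $\sum_i F_i(x_i)$ subject to $Cx=d$, where $d\in\mathbb R^m$ lists the available amounts of $m$ resources. Xu et al. [1] solve this problem over time-varying digraphs when each column of $C$ has a single nonzero entry, so that the resources are independent. Each agent keeps a price and a surplus, and the total of allocation and surplus is conserved. The update rule does not change with time, uses no global information, and drives the surplus to zero. The conclusion of [1] suggests that a better surplus update might also handle coupled resources.

Surplus variables were introduced for averaging by Cai and Ishii [2], [3] and applied to economic dispatch in [4]. Coupled problems have been treated by other means. On undirected graphs, neighbors can trade directly [5]. On digraphs, one can use diminishing steps [6] or constant steps that are small enough for the given network [7], [8]; see also the recent method [9]. One can also use additional, specially initialized weights [10], [11], or let the memory grow without bound [12]. These results do not say whether the features of [1] can be kept once the resources are coupled.

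The known negative results concern other obstacles. Anonymous agents cannot average by broadcast without information such as their out-degrees [13], and algorithms with too little memory converge slowly [14], [15]. To our knowledge, no earlier result separates independent from coupled resources in this setting.

This paper proves such a separation for the class of algorithms in Definitions 1 and 2. The class allows any continuous time-invariant local rule, signed or nonnegative surplus, and any finite number of auxiliary variables. It requires convergence from every state, with vanishing surplus and ultimately bounded states.

1. A family of quadratic costs can be solved in this class if and only if it is separable in some basis (Theorem 1). For scalar agents, the hypothesis of [1] on $C$ is therefore necessary, up to invertible row operations and scaling of columns.
2. For irreducible families with $m\ge2$, which include all nonseparable families with $m=2$, the problem cannot be solved in this class even for optimal prices near zero (Theorem 2). Box constraints that are inactive there do not help.
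3. If the initial state may be restricted by one scalar equation, then all smooth, strongly convex costs without box constraints can be handled (Theorem 3).

The negative results rest on two facts. First, a sender does not know who receives its message, so surplus can be diverted to a third party. Second, when a bundle of coupled resources is repeatedly divided in the optimal way, the total length of the pieces grows exponentially. A correct algorithm must perform these divisions whenever a group of agents is left alone. Thus a small diverted surplus can be turned into a large imbalance, over and over.

Section II sets up the model. Section III develops the construction, and Section IV proves the impossibility results. Section V gives the algorithm with one more conserved scalar. Section VI presents examples, and Section VII concludes. The technical lemmas are proved in the appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $I$ is the identity matrix. For quantities $y_i$ attached to agents and a set $S$ of agents, $y(S):=\sum_{i\in S}y_i$.

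## II. Preliminaries and Problem Formulation

### A. Preliminaries for Graphs

In round $k$, the agents $\mathcal V=\{1,\dots,n\}$ communicate over a digraph $\mathcal G(k)$. Agent $i$ has in-neighbor set $\mathcal N_i^+(k)$, in-degree $d_i^+(k)$ and out-degree $d_i^-(k)$. We put $a_i=1/(d_i^++1)$ and $b_i=1/(d_i^-+1)$.

The sequence $\mathcal G(k)$ is *jointly strongly connected* if, for some $K$, the union of any $K$ consecutive digraphs is strongly connected. A *schedule* is a finite sequence of digraphs.

We use the following fact, as in [1, eq. (21)]. If nonnegative sequences satisfy $y_i(k+1)\ge\varrho\,\big(y_i(k)+\sum_{j\in\mathcal N_i^+(k)}y_j(k)\big)$ on a jointly strongly connected digraph, then

$$y_i(k+t)\ge\varrho^t\max_j y_j(k)\qquad\text{for }t\ge\Delta:=(n-1)K. \tag{1}$$

Indeed, the set of agents reached from $j$ grows in every $K$ rounds until it equals $\mathcal V$.

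### B. Coupled Resource Allocation Problem

Agent $i$ chooses a vector $x_i$ and uses the bundle $C_ix_i\in\mathbb R^m$. The problem is

$$\text{minimize }\ \sum_i\tfrac12\|x_i\|^2\quad\text{subject to }\ \sum_iC_ix_i=d. \tag{2}$$

All positive definite quadratic costs take this form after affine changes of variables.

We call $Q_i=C_iC_i^\top$ the *type* of agent $i$. A set $S$ of agents is *complete* if $Q(S)$ is positive definite. For a complete network, the optimal price is $\lambda^*=Q(\mathcal V)^{-1}d$, and the optimal bundle of agent $i$ is $Q_i\lambda^*$.

A *family* $\mathcal Q$ is a set of positive semidefinite $m\times m$ matrices, some finite sum of which is positive definite. A network may contain any number of agents of each type. The family is

- *separable* if there is an invertible matrix $S$ such that $SQS^\top$ is diagonal for all $Q\in\mathcal Q$;
- *irreducible* if it contains $Q_1,\dots,Q_r$ with positive definite sum $P$ such that only $\{0\}$ and $\mathbb R^m$ are invariant under all the matrices $Q_jP^{-1}$.

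### C. Surplus Algorithms

*Definition 1:* A *surplus algorithm* assigns to each type $Q$ a locally compact metric state space $Z_Q$ and a continuous *holding* map $h_Q:Z_Q\to\mathbb R^m$. Write $z_i$ for the state of agent $i$ and $h_i=h_{Q_i}(z_i)$. The update has two properties.

1. The next state of agent $i$ is a fixed function of $(Q_i,z_i,d_i^-)$ and of the multiset of triples $(Q_j,z_j,d_j^-)$, $j\in\mathcal N_i^+$. It is continuous in the states.
2. On every digraph on any finite set of agents, one round preserves the sum of the holdings. ▲

The holding stands for allocation plus surplus, that is, $h_i=C_ix_i+s_i$. A *run* consists of a complete network, a jointly strongly connected digraph, and arbitrary initial states. Its resource vector is $d=h(\mathcal V)$.

*Definition 2:* A surplus algorithm *solves $\mathcal Q$ near zero* if there are $\varepsilon>0$ and compact sets $\Omega_Q\subseteq Z_Q$ with the following properties. The image of $h_Q$ contains $Q\lambda$ whenever $\|\lambda\|\le\varepsilon$, and in every run with $\|\lambda^*\|\le\varepsilon$,

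- (P1) $h_i(k)\to Q_i\lambda^*$ for all $i$;
- (P2) $z_i(k)\in\Omega_{Q_i}$ for all $i$ and all sufficiently large $k$.

It *solves $\mathcal Q$* if, in addition, (P1) holds in every run. ▲

*Remark 1:* Suppose that the state is $(\lambda_i,s_i)$, with $s_i$ either free or nonnegative. Then (P1) and (P2) follow from $\lambda_i\to\lambda^*$ and $s_i\to0$, which is the form of convergence proved in [1]. No rate of convergence is required. ▲

*Remark 2:* Problem (2) can be solved outside this class. For instance, push-sum [10] applied to $(Q_i,h_i(0))$ computes $\lambda^*$. It relies on extra conserved variables that must be initialized correctly. ▲

## III. Construction of the Network and the Digraph

Fix a nonseparable family $\mathcal Q$ and an algorithm that solves it, at least near zero. Choose types $Q_1,\dots,Q_r$ that span the linear hull of $\mathcal Q$. Their sum is positive definite. For an irreducible family we use instead the types in the definition of irreducibility. After a change of basis $h\mapsto Sh$, $Q\mapsto SQS^\top$, we have

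$$Q_1+\dots+Q_r=I. \tag{3}$$

Let $E$ be the span of the common eigenvectors of the $Q_j$. Let $N=E^\perp$, and let $\Pi$ be the orthogonal projection onto $N$. Both subspaces are invariant under every $Q_j$. Moreover $N\ne\{0\}$: otherwise the $Q_j$ could be diagonalized together by an orthogonal matrix. If the family is irreducible and $m\ge2$, then $\Pi=I$.

We make two more normalizations. Multiplying all holding maps by a constant, we may make $\varepsilon$ as large as we wish, and we always take $\varepsilon>4$. By local compactness, we may enlarge each $\Omega_Q$ so that (P2) holds with its interior.

### A. Pooling

A *pooling stage* is a collection of disjoint complete sets, each with at least two agents. Its *ideal effect* on each of these sets $S$ is

$$h_i\leftarrow Q_i\lambda_S\quad(i\in S),\qquad \lambda_S=Q(S)^{-1}h(S).$$

All other holdings stay fixed. We call $\lambda_S$ an *ideal price*. A finite list of stages is *admissible* if the algorithm solves $\mathcal Q$, or if all ideal prices in the list have norm less than $\varepsilon$.

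*Lemma 1:* Fix a state, an admissible list of stages, and $\delta>0$. There is a schedule, containing a directed cycle through each pooled set, after which all holdings are within $\delta$ of their ideal values. If the last stage covers all agents and its ideal prices have norm less than $\varepsilon$, the final states can also be placed in the interiors of the sets $\Omega_{Q_i}$. ▲

### B. Splitting a Bundle

A *team* consists of one agent of each type $Q_1,\dots,Q_r$. By (3), pooling a team divides its total holding $y$ into the pieces $Q_1y,\dots,Q_ry$. We repeat this division $\ell$ times. For a word $w\in\{1,\dots,r\}^\ell$ and a set $W$ of such words, put

$$Q_w=Q_{w_\ell}\cdots Q_{w_1},\qquad T_W=\sum_{w\in W}Q_w,\qquad R=r^\ell .$$

Note that $\|T_W\|\le R$. It is classical that matrix-weighted averages can leave the convex hull of their arguments [16]. The next lemma shows that, under iteration, the corresponding effect on bundles is unbounded.

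*Lemma 2:* For every $g>0$ there is $\ell\ge1$ with the following properties.

1. For every $y$ there is $W$ with $\|\Pi T_Wy\|\ge g\|\Pi y\|$ and $\|(I-\Pi)T_Wy\|\le\|y\|$.
2. In the irreducible case with $m\ge2$, for every $y$ and every unit vector $u$ there is $W$ with $\langle u,T_Wy\rangle\ge g\|y\|$. ▲

The division is carried out by a set $H$ of $n_H=LR$ *helpers*, where $L\ge1$ is an integer. Place $L$ helpers at each site $\tau\in\mathbb Z_r^\ell$, and give them the type $Q_{\tau_1+\dots+\tau_\ell}$, with indices taken modulo $r$. For $t=1,\dots,\ell$, the $t$-th *splitting stage* pools the helpers on each line parallel to the $t$-th axis. This is the dimension-exchange pattern of load balancing [17]. Fix a helper $c$ at site $0$.

*Lemma 3:* Suppose that $\|h_i\|\le4$ for all helpers, and that $y$ is then added to $h_c$. After the splitting stages, for every $W$ there is $H_W\subseteq H$ whose ideal holding satisfies

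$$\|h(H_W)-T_Wy\|\le4Rn_H .$$

All ideal prices in these stages have norm at most $R(\|y\|+4n_H)/L$. ▲

### C. Intercepting Surplus

A *cell* is an ordered pair $(A',B')$ of disjoint teams. Let $\mathcal X$ be the compact set of cell states in which $z_i\in\Omega_{Q_i}$ for all $i$ and

$$\|h(A')+h(B')\|\le1,\qquad\|\Pi(h(A')-h(B'))\|\ge1. \tag{4}$$

*Lemma 4:* There are constants $\alpha,\beta>0$, a finite cover $O_1,\dots,O_J$ of $\mathcal X$, and vectors $\sigma_1,\dots,\sigma_J$ with $\|\Pi\sigma_\nu\|\ge2\alpha$ and $\|\sigma_\nu\|\le\beta$, such that the following holds.

Suppose that $q$ disjoint cells have states in the same $O_\nu$, and that $c$ is an agent outside them. Then some schedule adds a vector $y$ to $h_c$ and a vector $y'$ to the total holding of their first teams, where

$$\|y-q\sigma_\nu\|\le\tfrac q2\|\Pi\sigma_\nu\|,\qquad\|\Pi y'\|\le2q\|\Pi\sigma_\nu\|,\qquad\|y\|,\|y'\|\le\beta q. \tag{5}$$

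No other holding outside these cells changes. ▲

We call this schedule an *interception*. The constants $\alpha,\beta,J$ do not depend on $\ell$, on $L$, or on the number of cells.

## IV. Impossibility Analysis

*Theorem 1:* Some surplus algorithm solves $\mathcal Q$ if and only if $\mathcal Q$ is separable. ▲

*Theorem 2:* If $m\ge2$ and $\mathcal Q$ is irreducible, then no surplus algorithm solves $\mathcal Q$ near zero. ▲

Two more lemmas are needed. The first is essentially the result of [1].

*Lemma 5:* Every separable family is solved by a surplus algorithm. ▲

For the converse, the network consists of the helpers and $M$ cells $(A_p,B_p)$. Write $A=\bigcup_pA_p$, $B=\bigcup_pB_p$ and $v=h(A)/M$. A state of the network is *charged* if

- $h(\mathcal V)=0$;
- $z_i\in\Omega_{Q_i}$ and $\|h_i\|\le4$ for all $i$;
- every cell satisfies (4);
- $\|\Pi v\|\ge2$ and $\|v\|\le4$.

The optimal price of a charged state is zero, so its holdings are far from optimal.

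For a partition $H=H^+\cup H^-$, put $\mathcal V^+=A\cup H^+$ and $\mathcal V^-=B\cup H^-$. If $h(\mathcal V^\pm)=\pm X$, then pooling these two sets gives the ideal prices $\lambda^\pm=\pm(MI+Q(H^\pm))^{-1}X$. Since $\|Q(H^\pm)\|\le n_H$,

$$\|\lambda^\pm\|\le\frac{\|X\|}M,\qquad\Big\|\lambda^\pm\mp\frac XM\Big\|\le\frac{n_H\|X\|}{M^2}. \tag{6}$$

*Lemma 6:* Let $M>8n_H$. Suppose that from every charged state one can perform an interception and then an admissible list of stages, one of which pools a cell. Suppose also that, for some choice of $H^+$, the resulting ideal value $X$ of $h(\mathcal V^+)$ satisfies

$$\|\Pi X\|>2M+4n_H,\qquad\|X\|<4M. \tag{7}$$

Then some run with $\lambda^*=0$ violates (P1). ▲

*Proof of Theorem 1:* By Lemma 5, it remains to derive a contradiction when an algorithm solves a nonseparable family. In this case all lists of stages are admissible. Take $L=1$, and choose $\ell$ from Lemma 2 with

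$$g=10(5+2\beta)J/\alpha .$$

Let $M\ge4R^2$ be large, and start from any charged state.

*Step 1: Intercept.* Some $O_\nu$ contains the states of $q\ge M/J$ cells. Intercept these cells. By (5),

$$\|\Pi y\|\ge\alpha M/J,\qquad\|y\|,\|y'\|\le\beta M .$$

*Step 2: Amplify.* Apply the splitting stages. Choose $W$ by part 1 of Lemma 2, and put $H^+=H_W$. By Lemma 3, the ideal value $X_0$ of $h(\mathcal V^+)$ is within $4R^2$ of $Mv+y'+T_Wy$. Hence

$$X_0=\Pi T_Wy+\xi,\qquad\|\xi\|\le(5+2\beta)M,\qquad\|\Pi T_Wy\|\ge10(5+2\beta)M .$$

With $\Gamma:=R\beta+5+2\beta$, which does not depend on $M$, it follows that

$$45M\le\|X_0\|\le\Gamma M,\qquad\|\Pi X_0\|\ge\tfrac9{11}\|X_0\|. \tag{8}$$

*Step 3: Scale back.* Pool $\mathcal V^+$ and $\mathcal V^-$, with ideal prices $\lambda^\pm$. Put $j=\lfloor3M^2/\|X_0\|\rfloor$, which is less than $M$. Then pool each of $M-j$ cells separately. The ideal value of $h(\mathcal V^+)$ becomes

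$$X=j\lambda^++(M-j)\frac{\lambda^++\lambda^-}2+Q(H^+)\lambda^+ .$$

By (6) and (8), $\|X-(j/M)X_0\|\le2n_H\Gamma$. The rounding in $j$ contributes at most $\Gamma$, so

$$\Big\|X-3M\frac{X_0}{\|X_0\|}\Big\|\le3n_H\Gamma .$$

Thus $\|X\|\le3M+3n_H\Gamma$ and $\|\Pi X\|\ge\frac{27}{11}M-3n_H\Gamma$. For large $M$, condition (7) holds for every charged starting state. Lemma 6 gives the contradiction. ■

The proof above uses large prices. To prove Theorem 2, we replace the single large amplification by small corrections.

*Proof of Theorem 2:* Suppose that an algorithm solves $\mathcal Q$ near zero. Here $\Pi=I$. We make the following choices in order.

1. Choose $\ell$ from part 2 of Lemma 2 with $g=6$. This depends only on the family.
2. Rescale the holdings so that $\varepsilon>44R^3$, and take $\alpha,\beta,J$ from Lemma 4.
3. Put $L=\lceil\beta\rceil$ and $Y=8Rn_H$.
4. Let $M$ be large.

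Start from a charged state. Some $O_\nu$ contains the states of at least $M/J$ cells. Intercept $q=\lceil2Y/\|\sigma_\nu\|\rceil$ of them. Since $q\le\lceil Y/\alpha\rceil$, this is possible for large $M$ and leaves a cell unused. By (5) and $\beta\le Y$,

$$Y\le\|y\|\le5Y,\qquad\|y'\|\le4\|y\| .$$

Next, pool one unused cell. Its ideal price has norm at most $1/2$, and $h(A)$ changes by at most $4r\le4Rn_H$. Then apply the splitting stages. Their ideal prices have norm at most $R(5Y+4n_H)/L\le44R^3$. The list is therefore admissible.

Let $u=v/\|v\|$ if $\|v\|\le3$, and $u=-v/\|v\|$ otherwise. Choose $W$ with $\langle u,T_Wy\rangle\ge6\|y\|$, and put $H^+=H_W$. The ideal value of $h(\mathcal V^+)$ is $X=Mv+\zeta$, where

$$\|\zeta-T_Wy\|\le4\|y\|+8Rn_H\le5\|y\| .$$

Hence $\langle u,\zeta\rangle\ge Y>4n_H$. Also $\|\zeta\|\le\zeta_0:=5(R+5)Y$, a bound independent of $M$.

If $\|v\|\le3$, then

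$$2M+Y\le\|X\|\le3M+\zeta_0 .$$

If $\|v\|>3$, then

$$\|X\|\ge3M-\zeta_0,\qquad\|X\|^2\le16M^2-6MY+\zeta_0^2 .$$

In both cases (7) holds for large $M$, and Lemma 6 gives the contradiction. ■

*Remark 3:* Every digraph used in these two proofs has out-degrees at most one. The size of the network and the constant $K$ depend on the algorithm, and the digraph need not be periodic. ▲

## V. An Algorithm With One More Conserved Scalar

Definition 2 asks for convergence from every initial state. We now show that Theorem 1 fails if one scalar equation is imposed on that state.

Consider minimizing $\sum_iF_i(x_i)$ subject to $\sum_ix_i=d$, with $x_i\in\mathbb R^m$. Assume that $F_i$ is strongly convex and that $\nabla F_i$ is $(1/\mu_i)$-Lipschitz, where agent $i$ knows $\mu_i$. This covers all positive definite types. The conjugate $F_i^*$ is then continuously differentiable and $\mu_i$-strongly convex. Put $\phi_i=\nabla F_i^*$. The optimal price is the unique solution of $\sum_i\phi_i(\lambda^*)=d$.

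Each agent keeps a price $\lambda_i$, a scalar debt $e_i\in[0,\mu_i/2]$, and a scalar credit $f_i\ge0$. Its allocation is $x_i=\phi_i(\lambda_i)$, and its surplus is $s_i=(f_i-e_i)\lambda_i$.

An agent issues credit when it sees disagreement, and it repays its debt from the credit it receives. Resources travel only together with credit. Sending weighted prices in this way follows the dual ascent method of Pang [11], and the credit is handled like the nonnegative surplus of [1], [3].

**Algorithm 1: Allocation With Scalar Credit.**

*Initialization:* Choose any states with $\sum_i(f_i-e_i)=0$ and $\sum_i(x_i+s_i)=d$. For example, take a feasible $x$, $\lambda_i=\nabla F_i(x_i)$, and $e_i=f_i=0$.

*Update:* A prime denotes the next value. With $\bar{\mathcal N}_i=\mathcal N_i^+\cup\{i\}$, compute

$$p_i=\sum_{j\in\bar{\mathcal N}_i}b_jf_j,\qquad\gamma_i=\min\Big\{\frac{\mu_i}2,\ \sum_{j\in\mathcal N_i^+}\|\lambda_j-\lambda_i\|\Big\}, \tag{9a}$$

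$$e_i'=\max\{e_i-p_i/2,\ \gamma_i\},\qquad f_i'=p_i+e_i'-e_i, \tag{9b}$$

$$\phi_i(\lambda_i')+(p_i-e_i)\lambda_i'=\phi_i(\lambda_i)-e_i\lambda_i+\sum_{j\in\bar{\mathcal N}_i}b_jf_j\lambda_j. \tag{9c}$$

The left side of (9c) is continuous and $(\mu_i/2)$-strongly monotone in $\lambda_i'$. So $\lambda_i'$ exists, is unique, and depends continuously on the data. The update keeps $e_i\in[0,\mu_i/2]$ and gives $f_i'\ge p_i/2\ge0$. It conserves both $\sum_i(x_i+s_i)$ and $\sum_i(f_i-e_i)$.

*Theorem 3:* For strongly convex costs on $\mathbb R^m$ with Lipschitz gradients, and for every jointly strongly connected digraph, Algorithm 1 gives $\lambda_i\to\lambda^*$ and $e_i,f_i\to0$. Hence the allocation tends to the optimum and the surplus vanishes. ▲

*Proof:* *Step 1: A decreasing function.* The function $G_i=F_i^*-\frac{\mu_i}2\|\cdot\|^2$ is convex. Put $\omega_i=\mu_i+f_i-e_i\ge\mu_i/2$, and define

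$$D_i(\lambda)=G_i(\lambda^*)-G_i(\lambda)-\langle\nabla G_i(\lambda),\lambda^*-\lambda\rangle\ge0,$$

$$U=\sum_i\Big(D_i(\lambda_i)+\frac{\omega_i}2\|\lambda_i-\lambda^*\|^2\Big).$$

Let $\kappa_{ii}=\mu_i-e_i+b_if_i$, let $\kappa_{ij}=b_jf_j$ for $j\in\mathcal N_i^+$, and let $\kappa_{ij}=0$ otherwise. This matrix has row sums $\omega_i'$ and column sums $\omega_j$. Equation (9c) reads

$$\nabla G_i(\lambda_i')-\nabla G_i(\lambda_i)=\sum_j\kappa_{ij}(\lambda_j-\lambda_i').$$

By convexity of $G_i$,

$$\begin{aligned}D_i(\lambda_i')-D_i(\lambda_i)&\le\langle\nabla G_i(\lambda_i')-\nabla G_i(\lambda_i),\ \lambda_i'-\lambda^*\rangle\\&=\tfrac12\sum_j\kappa_{ij}\big(\|\lambda_j-\lambda^*\|^2-\|\lambda_i'-\lambda^*\|^2-\|\lambda_j-\lambda_i'\|^2\big).\end{aligned}$$

Summing over $i$ gives

$$U'\le U-\tfrac12\sum_{i,j}\kappa_{ij}\|\lambda_j-\lambda_i'\|^2 .$$

So the prices are bounded. Since $\kappa_{ii}\ge\mu_i/2$, their increments tend to zero. The credits are bounded because $\sum_if_i=\sum_ie_i$. Therefore

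$$\sum_i\sum_{j\in\mathcal N_i^+(k)}f_j(k)\|\lambda_j(k)-\lambda_i(k)\|^2\to0. \tag{10}$$

*Step 2: The prices agree in the limit.* From $f_i'\ge p_i/2$, (1), and $\sum_if_i=\sum_ie_i$, we get

$$f_i(k+t)\ge\frac{(2n)^{-t}}n\max_je_j(k)\qquad(t\ge\Delta). \tag{11}$$

Suppose that $\gamma_i(k)\ge\eta>0$ along an infinite sequence of rounds $k$. Then $e_i(k+1)\ge\eta$. By (11), all credits exceed a fixed positive constant during the $K$ rounds starting at $k+1+\Delta$.

The edges of those rounds form a strongly connected digraph. By (10) and the vanishing increments, $\max_{j,l}\|\lambda_j(k)-\lambda_l(k)\|\to0$ along the sequence. This contradicts $\gamma_i(k)\ge\eta$.

Hence $\gamma_i\to0$ for all $i$. Joint strong connectivity and the vanishing increments now give $\lambda_j-\lambda_l\to0$ for all $j,l$.

*Step 3: The debts vanish.* Fix $\eta>0$. Eventually $\gamma_i\le\eta$, and from then on the inequality $e_i\le\eta$ persists once it holds. If it never held, (11) would bound $p_i$ away from zero. Then (9b) would lower $e_i$ by a fixed amount in every round, which is impossible.

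So $e_i\to0$, and then $f_i\to0$. Conservation gives $\sum_i\phi_i(\lambda_i)\to d$. Together with Step 2, this shows that $\lambda^*$ is the only limit point of each price. ■

## VI. Examples

### A. One Extra Column

For scalar agents, as in [1], the type is $C_{*i}C_{*i}^\top$, where $C_{*i}$ is the agent's column of $C$. Such a family is separable exactly when an invertible row transformation leaves at most one nonzero entry in each column.

For $m=2$, every nonseparable family is irreducible. Indeed, under (3), an invariant line and its orthogonal complement would diagonalize the family.

Take $F_i(x_i)=x_i^2/2$ and $x_i\in[-1,1]$. With the columns $(1,0)^\top$ and $(0,1)^\top$, the algorithm of [1] converges. Now also allow the column $(1,1)^\top$. The three types are linearly independent, while the diagonal $2\times2$ matrices form a space of dimension two. So the family is not separable.

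The boxes are inactive at the optimum when $\lambda^*$ is small. By Theorem 2 and Remark 1, no continuous, time-invariant, conserving local update of $(\lambda_i,s_i)$ gives $\lambda_i\to\lambda^*$ and $s_i\to0$ in all such runs.

The growth behind Lemma 2 is explicit here. A team that receives the bundle $(1,0)^\top$, $(0,1)^\top$ or $(1,1)^\top$ chooses, respectively,

$$x=\tfrac13(2,-1,1),\qquad\tfrac13(-1,2,1),\qquad\tfrac13(1,1,2).$$

Each division therefore multiplies $\sum_i|x_i|$ by exactly $4/3$.

### B. Arbitrarily Weak Coupling

For $0<|\eta|<1$, consider the types

$$\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad\begin{bmatrix}1+\eta&0\\0&1\end{bmatrix},\qquad\begin{bmatrix}1&\eta\\\eta&1\end{bmatrix}.$$

They are linearly independent, so Theorem 2 applies however small $|\eta|$ is. The sign of $\eta$ does not matter, so substitutes are no easier than complements. Algorithm 1 converges for this family.

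Three types are the minimum. Under (3), two types are $Q_1$ and $I-Q_1$, which commute.

## VII. Conclusion

For quadratic costs, the method of [1] already reaches every family that an algorithm satisfying Definitions 1 and 2 can reach. Signed surplus, nonlinear gains and bounded auxiliary memory do not enlarge this set. One additional conserved scalar with a prescribed total removes the obstruction for smooth, strongly convex costs.

Two questions remain open. The counterexample uses switching, so it does not settle the case of static digraphs. Also, Algorithm 1 has a signed surplus and no box constraints. We do not know whether one extra scalar suffices when both boxes and a nonnegative surplus are required.

## Appendix

*Proof of Lemma 1:* To carry out a stage, place a static directed cycle on each of its sets and use no other edges. Isolated agents keep their holdings by conservation. Each pooled set evolves as a network of its own. By (P1), after enough rounds its holdings are within any prescribed $\delta'$ of the ideal effect applied to the actual holdings at the start of the stage.

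The ideal effects are fixed linear maps, so the accumulated error is at most a constant times $\delta'$. For small $\delta'$, each actual price has norm less than $\varepsilon$ whenever the ideal one does. Thus (P1) is available at every stage. For the last assertion, run the final stage long enough for (P2) to apply. ■

*Proof of Lemma 2:* For a unit vector $u\in N$, (3) gives $\sum_j\|Q_ju\|\ge1$. Equality would make every $Q_ju$ a multiple of $u$, but $N$ contains no common eigenvector. By compactness, there is $\theta>1$ with $\sum_j\|Q_ju\|\ge\theta\|u\|$ on $N$. Since $N$ is invariant,

$$\sum_{|w|=\ell}\|Q_w\Pi y\|\ge\theta^\ell\|\Pi y\|. \tag{12}$$

1) By (12), one of the $2m$ signed coordinate vectors $u$ satisfies

$$\sum_w\max\{\langle u,Q_w\Pi y\rangle,0\}\ge\frac{\theta^\ell\|\Pi y\|}{2m}.$$

Let $W$ consist of the words with positive terms. Since $\Pi$ commutes with $T_W$, the first inequality follows for large $\ell$.

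The space $E$ has an orthonormal basis of common eigenvectors. In that basis, the restrictions of the $Q_w$ are nonnegative diagonal matrices with sum $I$. So $T_W$ has norm at most one on $E$, which gives the second inequality.

2) For $y\ne0$, let $U_\ell$ be the span of the vectors $Q_wy$ with $|w|=\ell$. By (3), $U_\ell\subseteq U_{\ell+1}$. If equality holds, then $U_\ell$ is invariant and hence equals $\mathbb R^m$. Therefore $U_m=\mathbb R^m$.

By compactness, there is $c_0>0$ with $\sum_{|w|=m}|\langle u,Q_wy\rangle|\ge c_0\|y\|$ for all unit vectors $u$ and all $y$. Combining this with (12),

$$\sum_{|w|=\ell+m}|\langle u,Q_wy\rangle|\ge c_0\theta^\ell\|y\| .$$

Without absolute values, the terms add up to $\langle u,y\rangle\ge-\|y\|$. So the positive terms add up to at least $(c_0\theta^\ell-1)\|y\|/2$. Take $\ell$ large. ■

*Proof of Lemma 3:* Each line contains $L$ agents of each type. Pooling it gives the price $h(\text{line})/L$ and leaves $Q_jh(\text{line})$ at its site of type $Q_j$. This map is linear. It multiplies the sum of the norms of the site totals by at most $r$, which proves the bound on the prices. It also shows that the original holdings contribute at most $4Rn_H$ to the final total of any set of sites.

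By induction, after $t$ stages the contribution of $y$ lies on the sites $(\tau_1,\dots,\tau_t,0,\dots,0)$, where it equals

$$Q_{\tau_1+\dots+\tau_t}\cdots Q_{\tau_1+\tau_2}Q_{\tau_1}y .$$

Taking partial sums is a bijection from sites to words. Let $H_W$ consist of the helpers at the sites corresponding to $W$. ■

*Proof of Lemma 4:* Start a single cell at $z\in\mathcal X$. Activate the edges of a directed cycle through the cell periodically, one edge per round. This is a run with $\|\lambda^*\|\le1/2$. By (P1), $h(A')$ tends to the average of the two initial team totals. By (4), $\Pi h(A')$ must therefore change.

Consider the first round in which it changes, and let $(i,j)$ be the edge of that round. Let $\sigma$ be the decrease of $h_i$ in that round. By conservation, $j$ gains $\sigma$ and no other holding changes. So $h(A')$ changes by $\pm\sigma$, and $\Pi\sigma\ne0$.

Stop the schedule at that round, and replace its last edge by $(i,c)$. Agent $i$ still has out-degree one and no in-neighbor, so it still loses $\sigma$. By conservation, $c$ gains $\sigma$, whatever its own type and state. Over the modified schedule, $\Pi h(A')$ changes by $-\Pi\sigma$ or by zero.

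For this fixed schedule, the sender's final loss and the change in $h(A')$ are continuous functions of the initial state of the cell alone. Hence, on some neighborhood of $z$,

- the loss is within $\|\Pi\sigma\|/2$ of $\sigma$;
- the change in $\Pi h(A')$ has norm at most $2\|\Pi\sigma\|$;
- the change in $h(A')$ is bounded.

Finitely many such neighborhoods cover $\mathcal X$. They determine $J$, $\alpha$ and $\beta$.

For $q$ cells in the same neighborhood, run its schedule in all of them at once, with every final edge directed to $c$. Each cell evolves as it would alone, and conservation gives $c$ the sum of the $q$ losses. Adding the bounds proves (5). ■

*Proof of Lemma 5:* We follow [1]. Work in a basis in which all types are diagonal, and treat each coordinate separately. Let $q_i\ge0$ be the corresponding diagonal entry of $Q_i$, and put $c_i=1/(1+q_i)$. The state is $(\lambda_i,s_i)\in\mathbb R\times[0,\infty)$, the holding is $q_i\lambda_i+s_i$, and the update is

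$$\lambda_i'=\lambda_i+\min\Big\{0,\ a_i\sum_{j\in\mathcal N_i^+}(\lambda_j-\lambda_i)\Big\}+c_ib_is_i,$$

$$s_i'=b_is_i+\sum_{j\in\mathcal N_i^+}b_js_j-q_i(\lambda_i'-\lambda_i).$$

This update is continuous and conserves the total holding. With $\varrho=\min_ic_i/n$, it satisfies

$$s_i'\ge\varrho\Big(s_i+\sum_{j\in\mathcal N_i^+}s_j\Big)\ge0,\qquad\lambda_i'\ge\min_j\lambda_j+\varrho s_i .$$

By (1), $\min_j\lambda_j$ rises by at least $\varrho^{\Delta+1}\max_js_j(k)$ in round $k+\Delta$. It never exceeds $d/\sum_iq_i$. Hence the surpluses are summable over time. Each $\lambda_i$ is bounded below and has summable increases, so it converges. The truncated term in its update therefore tends to zero.

If the limits differed, some agent with the largest limit would infinitely often hear from an agent with a smaller limit. Its truncated term would then not tend to zero. So the limits agree, and conservation identifies them as $\lambda^*$. This gives (P1) and (P2). ■

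*Proof of Lemma 6:* Append a last stage that pools $\mathcal V^+$ and $\mathcal V^-$. By (6) and (7), its ideal prices satisfy

$$\|\lambda^\pm\|<4,\qquad\|\Pi\lambda^+\|>2,\qquad\|\lambda^++\lambda^-\|<1,\qquad\|\Pi(\lambda^+-\lambda^-)\|>3 .$$

The ideal final holdings have $v=h(A_p)=\lambda^+$, $h(B_p)=\lambda^-$ and $\|h_i\|<4$. By Lemma 1, some schedule therefore leads to a charged state in which all inequalities are strict and every $z_i$ is interior to $\Omega_{Q_i}$. This schedule contains cycles through $\mathcal V^+$, through $\mathcal V^-$, and through a cell, which meets both sets. Its union digraph is thus strongly connected.

Charged states exist. Take $u\in N$ with $\|u\|=3$, and choose states with holdings $Q_iu$ on $A$, $-Q_iu$ on $B$, and zero on $H$. Then $X=Mu$ satisfies (7), and the last stage above produces a charged state.

The set of charged states is compact. By continuity and conservation, the schedule chosen for one charged state also takes all nearby charged states to charged states. Finitely many schedules therefore suffice. Let $K_0$ be their maximum length.

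Starting from a charged state, concatenate suitable schedules forever. Any $2K_0$ consecutive rounds contain a whole schedule, so the resulting digraph is jointly strongly connected. In this run $\lambda^*=0$, but $\|h(A)\|\ge2M$ infinitely often. This violates (P1). ■
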